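# Ergodic hidden Markov processes on finite alphabets are nonlinear ARMA processes: an identifiability problem for Markov chains with Markov regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the law of a Markov chain with Markov regime (MCMR) reveals about its regime. Let $Y$ be a stationary ergodic hidden Markov process with finitely many states and letters. Let $Z$ be any finite irreducible Markov chain other than a deterministic cycle. We prove that $Y$ is exactly a MCMR whose regime is a finite window of $Z$. Taking a fair coin for $Z$ gives a discrete counterpart of the equivalence between state space and ARMA models: a stationary ergodic process on a finite alphabet is a finite-state hidden Markov process if and only if it solves a recursion $Y_t=f(Y_{t-p},\dots,Y_{t-1},\zeta_{t-q},\dots,\zeta_t)$ with finite-valued i.i.d. innovations. Our bound on $p$ and $q$ does not involve the mixing time of the hidden chain, and examples attain it up to a constant factor. If $Y$ has a parameter with positive entries, longer windows allow emission probabilities that are positive and depend arbitrarily weakly on the regime. In the other direction, under explicit generic conditions, the representation with fewest regimes is unique up to labels, whatever memory is allowed.

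**Mathematics Subject Classification.** 62M05, 62M10, 60J10, 60G10.

**Keywords and phrases.** Markov regime, hidden Markov model, identifiability, nonlinear ARMA, coupling, comma-free code.

## 1. Introduction

### Markov chains with Markov regime

Throughout, $\mathcal Y$ is an alphabet of $r\ge2$ letters, time runs over $\mathbb Z$, and $y_i^j$ stands for $(y_i,\dots,y_j)$. Let $\mathbb P$ be the law of a stationary process on $\mathcal Y$. A *representation* of $\mathbb P$ with $k$ regimes and memory $m$ is a stationary process $\{X_t,Y_t\}$ such that $X_t$ ranges over a set of size $k$, $Y$ has law $\mathbb P$, and

$$
\Pr(X_t=x,\,Y_t=y\mid X_{<t},Y_{<t})=a(X_{t-1},x)\,b(y\,|\,Y_{t-m}^{t-1};x). \tag{1}
$$

Here $A=(a(x,x'))$ is a stochastic matrix and $b$ is a stochastic kernel. The *regime* $X$ is then a Markov chain in its own right, and $Y$ is called a Markov chain with Markov regime (MCMR). Hidden Markov models (HMMs) correspond to $m=0$.

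### What the observations say about the regime

Chambaz and Matias [9] give a strongly consistent estimator of the pair $(k,m)$ that describes $\mathbb P$ with the fewest parameters. They point out that the identifiability problem of Blackwell and Koopmans [6], solved for HMMs in [15], lacks a complete solution for MCMRs. They also contrast $(k,m)$ with the order $(p,q)$ of an ARMA process. These two observations turn out to be closely related.

In applications the regime is usually the object of interest. For instance, an eigenvalue of $A$ close to $1$ is read as evidence of long homogeneous segments. It is therefore natural to ask which features of the regime are shared by all representations of $\mathbb P$. The familiar way of producing a second representation is to split a state (see [11]), and this keeps the original regime as a factor of the new one. Memory allows something quite different.

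**Example 1.1.** Write a nucleotide as $(Y',Y'')\in\{0,1\}^2$, where $Y'$ selects one of the pairs AT, GC and $Y''$ selects a member of that pair. Consider a HMM with hidden chain $S_t\in\{0,1\}$ and transitions $a_0$, in which $Y'_t$ has law $p(\cdot|S_t)$ and $Y''_t$ is an independent fair bit. With additions modulo 2, set $Z_t=S_t+Y''_t$. The $Z_t$ are fair coin tosses, independent of $S$. Since $S_{t-1}=Y''_{t-1}+Z_{t-1}$, equation (1) holds with $X_t=(Z_{t-1},Z_t)$, $m=1$ and

$$
b\big((y',y'')\,|\,Y_{t-1};X_t\big)=a_0(Y''_{t-1}+Z_{t-1},\,y''+Z_t)\;p(y'|y''+Z_t).
$$

However long the segments of $S$ are, the same observations arise from four regimes that forget their past in two steps.

The example relies on a spare fair bit in each observation. We show that no such structure is needed. Every ergodic MCMR has a representation whose regime is a window $Z_{t-q}^t$ of a prescribed finite irreducible chain $Z$, provided that $Z$ is not a deterministic cycle (Theorem 3.1). Thus, without a restriction on $k$, the observations determine neither the persistence, nor the period, nor the entropy rate of the regime.

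When $Z$ is a coin, we obtain that ergodic MCMRs, ergodic HMMs and ergodic nonlinear ARMA processes with finite-valued innovations form a single class (Corollary 3.2).

Parsimony restores identifiability. Under explicit generic conditions, the representation with fewest regimes is unique up to labels (Theorem 4.1). We do not classify the representations at intermediate values of $k$.

### Earlier work

The equivalence of linear state space and ARMA models is classical, see Akaike [1]. Nonlinear input-output recursions of finite order are obtained in [17] under regularity conditions. For discrete data, Jacobs and Lewis [16] introduced particular ARMA-type families. Rosenblatt [19] represents mixing finite Markov chains as functions of the infinite past of an i.i.d. sequence. The survey [7] collects the known characterizations of hidden Markov laws. We know of no earlier result giving an exact finite-order recursion with i.i.d. innovations for all these laws, or allowing the regime to be prescribed.

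Identifiability of HMMs is established in [2,3] under rank or genericity conditions, and that of switching models with continuous observations in [4]. Theorem 4.1 is a complement in the same spirit. Its proof uses the diagonalization of odds ratios due to Hu and Shum [14].

Our main construction borrows several ideas. Example 1.1 is a one-time pad [20]. Hiding a message without altering the law of its carrier is the aim of perfect steganography [8]. Writing the state of a machine into its own output is used in [21], at the price of a slowdown. We also use comma-free codes [12] and the four-cycle criterion for quasi-randomness [10]. The difficulty here is that both processes have prescribed laws, that no clock is available, and that the hidden state must be recovered without error from a bounded window, even when that window is atypical.

### Content of the paper

Section 2 fixes the notation. Section 3 states the representation theorem, whose two parts are proved in Sections 3.1 and 3.2. Section 3.3 gives a lower bound on the ARMA orders. Section 4 treats representations with fewest regimes. Two lemmas are proved in the appendices.

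## 2. Sources and driving chains

A *source* with $K$ states consists of a set $\mathcal S$ of size $K$ and nonnegative $K\times K$ matrices $(M_y)_{y\in\mathcal Y}$ whose sum $M$ is stochastic and irreducible. From state $s$, it emits $y$ and moves to $s'$ with probability $M_y(s,s')$. For $w=y_1^n$, put $M_w=M_{y_1}\cdots M_{y_n}$. The law of the source is given by $\mathbb P(w)=\pi M_w\mathbf 1$, where $\pi$ is the invariant distribution of $M$.

These laws are exactly the laws of ergodic MCMRs, and we call them *hidden Markov laws*. Indeed, the output of a source is a function of the irreducible chain formed by its state and its last letter. Conversely, if $Y$ in (1) is ergodic, any recurrent class of $(X_t,Y_{t-m+1}^t)$ with positive probability defines a source for $Y$, with $K\le kr^m$.

The *halving time* of a source is

$$
\tau_Y=\inf\Big\{n\ge1:\ (M_w\mathbf 1)(s)\le\tfrac12\ \text{ for all } s\in\mathcal S,\ w\in\mathcal Y^n\Big\}.
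$$

It measures how quickly the output produces randomness. A HMM whose emission probabilities are at most $1/2$ has $\tau_Y=1$, however slowly it mixes.

A *driving chain* is a stationary Markov chain $Z$ on a finite set $\mathcal Z$ whose transition matrix $Q$ is irreducible and is not a permutation matrix. It is a source that emits its new state, so it has a halving time $\tau_Z$. Words of positive probability under $Z$ are called *admissible*.

We say that a source is *periodic* if its output is almost surely a periodic sequence. In that case $Y_t=Y_{t-p}$ for some fixed $p$, and any regime can be attached to $Y$ without affecting it.

**Lemma 2.1.** *Nonperiodic sources and driving chains have finite halving times. Suppose that $\tau\ge\tau_Y$ divides $\ell$, and put $\varepsilon=2^{-\ell/\tau}$. Then, from any initial state and for any $w\in\mathcal Y^\ell$,*

$$
\Pr(Y_{j+1}^{j+\ell}=w)\le\varepsilon\quad(j\ge0),\qquad \Pr(Y_{i+1}^{i+\ell}=Y_{j+1}^{j+\ell})\le\varepsilon\quad(0\le i<j). \tag{2}
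$$

*Proof.* If $\tau_Y=\infty$, some state gives probability above $1/2$ to arbitrarily long words. These words are prefixes of a single infinite sequence, which is then an atom of the law of $Y_{\ge1}$. By stationarity its shifts are atoms at least as heavy, so they are finite in number. Hence a periodic orbit has positive mass, and by ergodicity full mass. A driving chain is not periodic in this sense, since one of its letters has two successors and the number of admissible words of length $n$ is therefore unbounded.

The first bound in (2) follows from the Markov property. The second follows in the same way because, given $Y_1^j$, the equality prescribes $Y_{j+1},\dots,Y_{j+\ell}$ one after the other. □

Finally, $Y$ is a *nonlinear ARMA$(p,q)$ process* if there is a stationary process $\{Y_t,\zeta_t\}$ such that $\zeta_t$ is independent of $(Y_{<t},\zeta_{<t})$ and

$$
Y_t=f\big(Y_{t-p}^{t-1},\,\zeta_{t-q}^{t}\big) \tag{3}
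$$

for some measurable $f$. The innovations $\zeta_t$ are then i.i.d. We do not require them to be functions of $Y$.

## 3. Representation issue

Here is our main result.

**Theorem 3.1.** *Let $\mathbb P$ be the law of a nonperiodic source with $K$ states and let $Z$ be a driving chain. Put $\tau=\max(\tau_Y,\tau_Z)$.*

*(i) The law $\mathbb P$ has a representation with regime $X_t=Z_{t-q}^t$ and memory $m$, where*

$$
m,\,q\ \le\ C\,\tau\log\big(K\,|\mathcal Z|\,\tau\log_2(2r)\big) \tag{4}
$$

*and $C$ is an absolute constant.*

*(ii) Suppose that $\mathbb P$ has a representation $(A_0,b_0)$ all of whose entries are positive. Then for every $\delta>0$ there are $m$, $q$ and a representation with regime $X_t=Z_{t-q}^t$ and memory $m$ such that, for all $y,w,x$,*

$$
b(y|w;x)>0\qquad\text{and}\qquad\big|b(y|w;x)-\mathbb P(Y_t=y\mid Y_{t-m}^{t-1}=w)\big|\le\delta .
$$

The bound (4) is not claimed in part (ii). In both parts $\{X_t,Y_t\}$ can be taken ergodic. Indeed, its law is a finite mixture of ergodic solutions of (1), and each of them has marginal $\mathbb P$ because $\mathbb P$ is ergodic.

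**Corollary 3.2.** *A stationary ergodic process on $\mathcal Y$ has a hidden Markov law if and only if it is a nonlinear ARMA process with finite-valued innovations. For a nonperiodic source with $K$ states, one may take*

$$
p,\,q\le C\,\tau_Y\log\big(2K\tau_Y\log_2(2r)\big).
$$

*Proof.* A solution of (3) satisfies (1) with $X_t=\zeta_{t-q}^t$ and $m=p$. For the converse, the periodic case is clear. Otherwise apply Theorem 3.1(i) to a fair coin, for which $\tau_Z=1$. Generate $Y_t$ by applying the quantile function of $b(\cdot|Y_{t-m}^{t-1};X_t)$ to an independent uniform variable. Only finitely many quantile functions occur, so this variable matters only through its cell in a finite partition of $[0,1]$. Let $\zeta_t$ consist of $Z_t$ and that cell. □

**Remark 3.3.** The chain $Z_{t-q}^t$ has the same nonzero eigenvalues, period and entropy rate as $Z$. Hence every hidden Markov law is compatible with all the values that these quantities take on driving chains. If emissions may depend on lagged regimes, as in Hamilton's formulation [13], then two regime values and finitely many lags always suffice. The consistency theorem of [9] is unaffected, since it concerns the most economical representation.

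### 3.1. General sources

We cut time into blocks and couple each block of $Y$ with a block of $Z$. The pair of blocks will reveal both the position of the block boundaries and the state of the source.

Fix $\ell\ge2$ and put $L=2\ell$. Let $\mu_z$ be the law of the $L$ letters of $Z$ that follow the letter $z$. Let $\nu_s$ be the law on $\mathcal Y^L\times\mathcal S$ given by $\nu_s(v,s')=M_v(s,s')$.

**Proposition 3.4.** *For some $\ell\le C'\tau\log(K|\mathcal Z|\tau\log_2(2r))$, with $C'$ absolute, there are disjoint sets $\mathcal C_s\subset\mathcal Z^L\times\mathcal Y^L$, $s\in\mathcal S$, with the following properties.*

*(a) Their union $\mathcal C$, viewed as a set of words on $\mathcal Z\times\mathcal Y$, is comma-free: no element of $\mathcal C$ occurs at an offset $0<j<L$ in a concatenation of two elements of $\mathcal C$.*

*(b) For all $z$ and $s$, there is a coupling $\gamma_{z,s}$ of $\mu_z$ and $\nu_s$ supported on $G=\{(u,(v,s')):(u,v)\in\mathcal C_{s'}\}$.*

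For a word $u$ of length $L$ and $0\le j\le\ell$, write $u^{[j]}=u_{j+1}^{j+\ell}$. Given a map $H:\mathcal Z^\ell\times\mathcal Y^\ell\to\mathcal S\cup\{\star,\circ\}$, let $\mathcal C_s$ be the set of pairs $(u,v)$ such that

$$
H(u^{[0]},v^{[0]})=\star,\qquad H(u^{[j]},v^{[j]})=\circ\ \ (0<j<\ell),\qquad H(u^{[\ell]},v^{[\ell]})=s. \tag{5}
$$

We regard $G$ as a bipartite graph between $\mathcal Z^L$ and $\mathcal Y^L\times\mathcal S$. The next lemma is proved in Appendix A by drawing $H$ at random.

**Lemma 3.5.** *For some $\ell$ bounded as in Proposition 3.4, there are a map $H$ and a number $\rho>0$ such that, for all $z$ and $s$:*

*(a) the neighbours of any $u$ have $\nu_s$-mass at least $\rho/2$, and the neighbours of any $(v,s')$ have $\mu_z$-mass at least $\rho/2$;*

*(b) for all $\mathcal A\subset\mathcal Z^L$ and $\mathcal B\subset\mathcal Y^L\times\mathcal S$,*

$$
\big|(\mu_z\otimes\nu_s)\big(G\cap(\mathcal A\times\mathcal B)\big)-\rho\,\mu_z(\mathcal A)\,\nu_s(\mathcal B)\big|\le\rho^3/4 .
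$$

*Proof of Proposition 3.4.* Take $H$ from Lemma 3.5. The sets defined by (5) are disjoint. Consider the word of length $L$ at offset $j$ in a concatenation $cc'$ of two elements of $\mathcal C$. If $0<j\le\ell$, its first half is window number $j$ of $c$, whose label is not $\star$. If $\ell<j<L$, its second half is window number $j-\ell$ of $c'$, whose label is $\circ$. This proves (a).

By Strassen's theorem [22], a coupling supported on $G$ exists if $\mu_z(\mathcal A)+\nu_s(\mathcal B)\le1$ whenever $\mathcal A\times\mathcal B$ misses $G$. Suppose that such a rectangle has $\mu_z(\mathcal A)+\nu_s(\mathcal B)>1$. Both sets are then nonempty. The neighbours of a point of $\mathcal A$ lie outside $\mathcal B$, so $\nu_s(\mathcal B)\le1-\rho/2$ and $\mu_z(\mathcal A)>\rho/2$. Symmetrically, $\nu_s(\mathcal B)>\rho/2$. Thus $\rho\,\mu_z(\mathcal A)\nu_s(\mathcal B)>\rho^3/4$, which contradicts Lemma 3.5(b). □

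*Proof of Theorem 3.1(i).* Define a Markov chain $\Xi_n=(U_n,V_n,S_n)$ by drawing $\Xi_n$ from $\gamma_{z,S_{n-1}}$, where $z$ is the last letter of $U_{n-1}$. Take any stationary version of this finite chain. Let $J$ be independent of it and uniform on $\{0,\dots,L-1\}$, and put $I_n=\{J+nL+1,\dots,J+(n+1)L\}$. Define

$$
Y=V_n\ \text{ on } I_n,\qquad Z=U_n\ \text{ on } I_{n-1}.
$$

The process $\{Z_t,Y_t\}$ is stationary. The delay of one block is what makes the construction causal.

*The law of $Y$.* Given $\Xi_{<n}$, the pair $(V_n,S_n)$ has law $\nu_{S_{n-1}}$. Hence the law $\pi'$ of $S_n$ satisfies $\pi'M^L=\pi'$, and a word $w$ has probability $L^{-1}\sum_{j=0}^{L-1}\pi'M^jM_w\mathbf 1$. The vector $L^{-1}\sum_j\pi'M^j$ is invariant under $M$, so it equals $\pi$. Thus $Y$ has law $\mathbb P$.

*The transitions of $Z$.* Let $t\in I_n$. Given $J$, the past $Y_{<t}$ and the letters of $Z$ before $I_n$ are functions of $\Xi_{\le n}$. The letters of $Z$ on $I_n$ form $U_{n+1}$, whose law given $(J,\Xi_{\le n})$ is $\mu_z$, with $z$ the last letter of $U_n$. Therefore

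$$
\Pr(Z_t=z'\mid Z_{<t},Y_{<t})=Q(Z_{t-1},z'). \tag{6}
$$

*The emissions.* The law of $U_{>n}$ given $\Xi_{\le n}$ depends on $U_n$ only. So, given $J$, the whole of $Z$, and $\Xi_{<n}$, the pair $(V_n,S_n)$ has law $\gamma_{z,S_{n-1}}(\cdot\,|U_n)$, with $z$ the last letter of $U_{n-1}$. Moreover each $S_j$ is a function of $(U_j,V_j)$, because $(U_j,V_j)\in\mathcal C_{S_j}$. It follows that, for $t\in I_n$, the law of $Y_t$ given $(J,Z,Y_{<t})$ is a fixed function of

- the position of $t$ in $I_n$;
- the blocks $U_{n-1}$, $V_{n-1}$ and $U_n$;
- the letters of $V_n$ emitted before time $t$.

Consider the word $(Z_{t'-L},Y_{t'})_{t-2L<t'<t}$, which has length $2L-1$. One of its $L$ subwords of length $L$ is $(U_{n-1},V_{n-1})\in\mathcal C$. The others straddle two consecutive elements of $\mathcal C$, so they do not belong to $\mathcal C$. This word therefore locates the block boundaries. All the items listed above can then be read from $Y_{t-2L+1}^{t-1}$ and $Z_{t-3L+1}^{t}$.

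This defines $b$ on configurations of positive probability, and we define it arbitrarily elsewhere. Together with (6), we obtain (1) with $m=2L-1$ and $q=3L-1$. □

### 3.2. Positive emission probabilities

The preceding construction uses forbidden patterns, which positive emissions rule out. For part (ii) we start instead from a filter with finite memory. Its truncation error is carried along specified paths of $Z$, and then cancelled exactly by a small change in the emission probabilities.

Let $(A_0,b_0)$ have $k_0$ regimes and memory $m_0$. If $k_0=1$, then $Y$ is a Markov chain with positive transitions and there is nothing to prove. Assume $k_0\ge2$. Let $\Delta$ be the set of probability row vectors in $\mathbb R^{k_0}$, let $\mathcal V$ be the space of row vectors with zero sum, and let $\|\cdot\|$ be the $\ell^1$ norm. The cancellation rests on the following lemma, proved in Appendix B.

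**Lemma 3.6.** *Let $\mu$ be a probability on a finite set $\mathcal U$ with $|\mathcal U|\ge2k_0-1$, and let $\alpha>0$. There are vectors $\xi(u,y)\in\mathcal V$ with $\|\xi(u,y)\|\le\alpha$ and $\sum_u\mu(u)\xi(u,y)=0$, and a linear map from $(v_y)\in\mathcal V^{\mathcal Y}$ to real arrays $\psi(u,y)$, such that*

$$
\sum_u\psi(u,y)=0,\qquad\sum_y\psi(u,y)=0,\qquad\sum_u\psi(u,y)\,\xi(u,y)=v_y .
$$

We first define the emission probabilities along an arbitrary sequence $Y$ and an arbitrary admissible sequence $Z$.

**Three kinds of times.** By Lemma 2.1, we can choose $N$ so that every letter has at least $2k_0-1$ admissible continuations of length $N$. Choose an admissible word $\sigma$, longer than $N$, with no period in $\{1,\dots,N\}$. Such a word exists because only boundedly many words of each length have such a period. Two occurrences of $\sigma$ always end more than $N$ steps apart. Let $\mu$ be the law of the $N$ letters that follow $\sigma$, and let $\mathcal U$ be its support.

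If $\sigma$ ends at time $t_0$, we call $t_0+1,\dots,t_0+N-1$ *waiting* times. We call $t=t_0+N$ a *closing* time and put $U_t=Z_{t_0+1}^{t}$. All other times are *ordinary*.

For each admissible word of length $|\sigma|$, fix a shortest nonempty admissible continuation after which the sequence ends with $\sigma$. Let $z_t^*$ be the first letter of the continuation attached to $Z_{t-|\sigma|}^{t-1}$. Set

$$
\omega_t=\begin{cases}\mathbb 1\{Z_t=z^*_t\}/Q(Z_{t-1},z_t^*)&\text{if $t$ is ordinary},\\ 1&\text{if $t$ is waiting},\\ 0&\text{if $t$ is closing}.\end{cases}
$$

Each step with $Z_t=z_t^*$ either completes $\sigma$ or shortens the required continuation by one letter. A completion is followed by a closing time $N$ steps later. Hence there is a constant $R$ such that

$$
\omega_t\ \text{ vanishes at least once in any $R$ consecutive times.} \tag{7}
$$

**A filter with finite memory.** Put $T_t(y)=A_0\,\mathrm{diag}\big(b_0(y|Y_{t-m_0}^{t-1};\cdot)\big)$. The entries of these matrices lie in $[c,1]$ for some $c>0$. For $h\in\Delta$, define

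$$
p_t(y|h)=hT_t(y)\mathbf 1,\qquad\Phi_t(h,y)=hT_t(y)/p_t(y|h).
$$

The number $p_t(y|h)$ and the entries of $\Phi_t(h,y)$ are at least $c$. Both maps are Lipschitz in $h$, with a common constant $\Lambda$.

Take $\xi$ from Lemma 3.6 with $\alpha\le c/2$. Put $\xi_t=\xi(U_t,Y_t)$ at closing times and $\xi_t=0$ otherwise, and let $\Psi_t(h)=\Phi_t(h,Y_t)+\xi_t$. This map is multiplication by the matrix $T_t(Y_t)(I+\mathbf 1\xi_t)$, followed by normalization, and that matrix has entries in $[c/2,2]$. By Birkhoff's contraction theorem [5], any composition of $j$ such maps sends $\Delta$ to a set of diameter at most $C_1\lambda^j$, where $C_1$ and $\lambda<1$ depend only on $c$.

For a large integer $n$ and a fixed $\bar h\in\Delta$, define

$$
\hat g_t(y)=\Phi_t\big(\Psi_{t-1}\circ\cdots\circ\Psi_{t-n+1}(\bar h),\,y\big),\qquad g_t=\hat g_t(Y_t)+\xi_t .
$$

The entries of $g_t$ are at least $c/2$, and the diameter bound gives

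$$
\|\hat g_t(y)-\Phi_t(g_{t-1},y)\|=O(\lambda^n). \tag{8}
$$

Here and below, $O(\cdot)$ is uniform in $t$, $Y$ and $Z$, and its constant does not depend on $n$.

**The corrected filter.** Define

$$
e_t(y)=\Phi_t(h_{t-1},y)-\hat g_t(y),\qquad h_t=g_t+\omega_t\,e_t(Y_t). \tag{9}
$$

The recursion restarts from $h_t=g_t$ whenever $\omega_t=0$. By (8), $\|e_t(y)\|\le\Lambda\|h_{t-1}-g_{t-1}\|+O(\lambda^n)$ as long as $h_{t-1}\in\Delta$. Since $\omega_t$ is bounded, (7) and an induction over at most $R$ steps show that, for large $n$,

$$
h_t\in\Delta,\qquad\|h_t-g_t\|=O(\lambda^n),\qquad\|e_t(y)\|=O(\lambda^n). \tag{10}
$$

They also show that $h_t$ depends on a bounded window of $(Z,Y)$.

At a closing time, let $\psi_t$ be the array that Lemma 3.6 associates with $v_y=p_t(y|h_{t-1})\,e_t(y)$. We define the emission probabilities by

$$
b_t(y)=\begin{cases}p_t(y|h_{t-1})+\psi_t(U_t,y)/\mu(U_t)&\text{if $t$ is closing},\\ p_t(y|h_{t-1})&\text{otherwise}.\end{cases} \tag{11}
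$$

They sum to one. They are positive for large $n$, because $\psi_t=O(\lambda^n)$. For suitable $m\ge n+m_0$ and $q$, they have the form $b(y|Y_{t-m}^{t-1};Z_{t-q}^t)$.

From now on, $\{Z_t,Y_t\}$ is a stationary solution of (1) with these emissions and $X_t=Z_{t-q}^t$. It remains to identify the law of $Y$. Let $\mathcal G_t$ be generated by $Y_{\le t}$ and by the path of $Z$ stopped at time $t$, except that at a waiting time the path is stopped at the end $t_0$ of the last occurrence of $\sigma$. This is a filtration, and $\mathcal G_{t-1}$ determines the kind of the time $t$. During a waiting period $\xi_t=0$ and $\omega_t=1$, so no letter of $Z$ after $t_0$ is used. Hence $h_t$ is $\mathcal G_t$-measurable, while $\hat g_t$, $e_t$ and $\psi_t$ are $\mathcal G_{t-1}$-measurable.

**Lemma 3.7.** *For all $t$ and $y$, we have $\mathbb E\big[\mathbb 1\{Y_t=y\}\,h_t\mid\mathcal G_{t-1}\big]=h_{t-1}T_t(y)$.*

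*Proof.* Write $p=p_t(y|h_{t-1})$. By (9), the right-hand side equals $p\,(\hat g_t(y)+e_t(y))$. At a waiting time the identity is immediate. At an ordinary time, $Z_t$ and $Y_t$ are conditionally independent and $\omega_t$ has conditional mean one, which gives the identity again.

Let $t$ be a closing time. The emissions of the preceding waiting period do not involve $U_t$, so $U_t$ has law $\mu$ given $\mathcal G_{t-1}$. The left-hand side is then

$$
\sum_u\big(\mu(u)\,p+\psi_t(u,y)\big)\big(\hat g_t(y)+\xi(u,y)\big)=p\,\hat g_t(y)+p\,e_t(y),
$$

by Lemma 3.6. □

*Proof of Theorem 3.1(ii).* Iterating Lemma 3.7 and using $h_j\mathbf 1=1$ gives

$$
\Pr(Y_1^j=y_1^j\mid\mathcal G_0)=h_0\,T_1(y_1)\cdots T_j(y_j)\,\mathbf 1,
$$

where the matrices are evaluated along $y_1^j$. So $Y_{\ge1}$ is the output of the model $(A_0,b_0)$ for some initial distribution. The state chain of that model is irreducible and aperiodic, so the shifts of this output converge in law to $\mathbb P$. As $Y$ is stationary, its law is $\mathbb P$.

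Let $g_t^0$ be defined like $g_t$, but with $\xi=0$. It depends on $Y$ only. Comparing the last $j\le n$ maps in the two compositions gives

$$
\|g_t-g^0_t\|\le C_1\lambda^j+\alpha(1+\Lambda+\dots+\Lambda^{j-1}).
$$

Choose $j$ large, then $\alpha$ small, then $n$ large. By (10) and (11), we get $|b_t(y)-p_t(y|g^0_{t-1})|\le\delta/2$, where $p_t(y|g_{t-1}^0)$ depends only on $y$ and $w=Y_{t-m}^{t-1}$. Since $\mathbb P(Y_t=y\mid Y_{t-m}^{t-1}=w)$ is an average over $x$ of $b(y|w;x)$, the stated bound follows. □

### 3.3. Lower bound on the orders

For the sources below, Corollary 3.2 gives $p,q=O(\tau\log K)$ when $K\ge\tau$. In that range its bound is therefore attained up to a constant factor, even if the innovations are arbitrary and one of the two orders is unrestricted.

**Proposition 3.8.** *For all integers $K\ge2$ and $\tau\ge1$, there is a source with $K$ states, $K+1$ letters and halving time $\tau$ for which every recursion (3), with innovations in any measurable space, has $\min(p,q)\ge\tau\log_2K$.*

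*Proof.* Let $S_t=S_0+t$ modulo $K$, with $S_0$ uniform. Independently for each $t$, let $Y_t$ be a blank with probability $\beta=2^{-1/\tau}$ and let $Y_t=S_t$ otherwise. Since $\beta\ge1/2$, the largest conditional probability of a word of length $n$ is $\beta^n$. So the halving time is $\tau$.

Almost surely, $S_0$ is a function of $Y_{\le0}$, and also a function of $Y_{>t}$ for any $t$. Suppose that (3) holds, and let $t\ge q$. Then $Y_{>t}$ is a function of $Y_{t-p+1}^t$ and $\zeta_{\ge1}$. Let $E_t$ be the event that $Y_{t-p+1}^t$ consists of blanks. On $E_t$ we thus have $S_0=\chi_t$ almost surely, for some function $\chi_t$ of $\zeta_{\ge1}$ alone. Since $\zeta_{\ge1}$ is independent of $Y_{\le0}$,

$$
\beta^p=\Pr(E_t)\le\Pr(S_0=\chi_t)=1/K .
$$

Given $E_0$, the variable $S_0$ is still uniform and independent of $\zeta_{\ge1}$. Moreover $E_q$ occurs if $E_0$ does and $Y_1^q$ consists of blanks. Therefore

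$$
\beta^q\le\Pr(E_q\mid E_0)\le\Pr(S_0=\chi_q\mid E_0)=1/K .
$$

Taking logarithms completes the proof. □

## 4. Representations with fewest regimes

We now show that extra memory alone cannot produce the ambiguity of Theorem 3.1. Let $(A_0,b_0)$ have $k_0$ regimes and memory $m_0$. We call it *nondegenerate* if $A_0$ is irreducible and invertible, $b_0$ is positive, and the following holds.

- If $m_0=0$, the laws $b_0(\cdot|x)$ are pairwise distinct.
- If $m_0\ge1$, then for each $u\in\mathcal Y^{m_0-1}$ there are letters $i,i',y,y'$ for which the odds ratios

$$
\frac{b_0(y|iu;x)\;b_0(y'|i'u;x)}{b_0(y'|iu;x)\;b_0(y|i'u;x)},\qquad x=1,\dots,k_0, \tag{12}
$$

are pairwise distinct.

For all $r\ge2$, $k_0$ and $m_0$, Lebesgue-almost every parameter is nondegenerate.

**Theorem 4.1.** *Let $\mathbb P$ have a nondegenerate representation $(A_0,b_0)$ with $k_0$ regimes. Then every representation $(A,b)$ of $\mathbb P$, with any memory $m$, has at least $k_0$ regimes. If it has exactly $k_0$, then after a relabelling $A=A_0$ and $b=b_0$, both kernels being viewed as functions of the last $\max(m,m_0)$ letters.*

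By padding the memory, we may assume $m\ge m_0$. For $w\in\mathcal Y^m$, let $w\cdot y$ denote the last $m$ letters of $wy$, and put $D_{w,y}=\mathrm{diag}(b(y|w;\cdot))$. For finite words $v$, define column vectors by

$$
F_w(\emptyset)=\mathbf 1,\qquad F_w(yv)=A\,D_{w,y}\,F_{w\cdot y}(v). \tag{13}
$$

Let $R_w(v)$ be the row vector with entries $\Pr(X_0=x,\ Y_{\le0}\text{ ends with }vw)$. These vectors form matrices $F_w$ and $R_w$, and

$$
\big(\mathbb P(vwv')\big)_{v,v'}=R_wF_w. \tag{14}
$$

A superscript $0$ denotes the same objects for $(A_0,b_0)$.

**Lemma 4.2.** *For all $m\ge m_0$ and $w\in\mathcal Y^m$, the matrices $R^0_w$ and $F_w^0$ have rank $k_0$.*

*Proof.* Suppose first that $m=m_0$. Let $\mathcal R_w$ be the row space of $R^0_w$ and $\mathcal F_w$ the column space of $F^0_w$. Then

$$
\mathcal R_wA_0D^0_{w,y}\subset\mathcal R_{w\cdot y},\qquad A_0D^0_{w,y}\mathcal F_{w\cdot y}\subset\mathcal F_w .
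$$

The matrices involved are invertible and every word $w$ can be reached from every other, so these inclusions are equalities.

If $m_0\ge1$, apply them with $w\in\{iu,i'u\}$ and the letters $y,y'$ of (12). We find that $\mathcal R_{iu}A_0$ and $A_0^{-1}\mathcal F_{iu}$ are invariant under the diagonal matrix $\Omega^0_u$ with entries (12). As these entries are distinct, both spaces are spanned by coordinate vectors. They contain the positive vectors $R^0_{iu}(\emptyset)A_0$ and $D^0_{iu,y}\mathbf 1$ respectively, so both have dimension $k_0$. The equalities above extend this to all $w$.

If $m_0=0$, the same argument applies with the family of matrices $D^0_y(D^0_{y'})^{-1}$, which together separate the regimes.

For $m>m_0$, the matrix $F_w^0$ depends only on the last $m_0$ letters of $w$. The matrix $R^0_w$ is obtained from the one for the first $m_0$ letters by multiplication with invertible matrices. □

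*Proof of Theorem 4.1.* By Lemma 4.2, the matrix (14) has rank $k_0$. So there are at least $k_0$ regimes.

Suppose that there are exactly $k_0$. Then $F_w$ and $F^0_w$ have the same row space, so $F_w=G_wF^0_w$ with $G_w$ invertible and $G_w\mathbf 1=\mathbf 1$. By (13), $G_wA_0D^0_{w,y}=AD_{w,y}G_{w\cdot y}$. In particular $A$ and all the $D_{w,y}$ are invertible. With $E_w=A^{-1}G_wA_0$, we get

$$
E_wD^0_{w,y}=D_{w,y}\,G_{w\cdot y},\qquad E_w\mathbf 1=\mathbf 1 . \tag{15}
$$

Suppose that $m>m_0$, and let $w,w'$ differ only in their first letter. Then $w\cdot y=w'\cdot y$ and $D^0_{w,y}=D^0_{w',y}$, so (15) gives $D_{w,y}^{-1}E_w=D_{w',y}^{-1}E_{w'}$. Applying both sides to $\mathbf 1$ yields $D_{w,y}=D_{w',y}$. Hence $b$ has memory $m-1$, and by induction we may assume $m=m_0$.

If $m_0=0$, summing (15) over $y$ gives $E=G$, so $GD^0_y=D_yG$. Each row of $G$ is a common left eigenvector of the $D_y^0$, hence a multiple of a coordinate vector. Thus $G$ is a permutation matrix, with $A=GA_0G^{-1}$ and $D_y=GD^0_yG^{-1}$.

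If $m_0\ge1$, fix $u$ and use (15) for the four pairs in (12). We obtain $E_{iu}\Omega^0_u=\Omega_uE_{iu}$, where $\Omega_u$ is the diagonal matrix of odds ratios of $b$. As before, $E_{iu}$ is a permutation matrix, which we call $\Pi_u$. Since all row sums equal one, (15) then forces $G_{uj}=\Pi_u$ and $E_{ju}=\Pi_u$ for every letter $j$. The definition of $E_w$ now reads

$$
\Pi_{w_2^m}=A^{-1}\,\Pi_{w_1^{m-1}}\,A_0 .
$$

Iterating gives $\Pi_{u'}=A^{-(m-1)}\Pi_uA_0^{m-1}$ for all $u,u'$. So $\Pi_u=\Pi$ does not depend on $u$, and we conclude that $A=\Pi A_0\Pi^{-1}$ and $D_{w,y}=\Pi D^0_{w,y}\Pi^{-1}$. □

## Appendix A. Proof of Lemma 3.5

Put $\Gamma=K|\mathcal Z|\tau\log_2(2r)$ and $n=\lceil C_0\log_2\Gamma\rceil$, where $C_0$ is a large absolute constant. Set

$$
\ell=\tau n,\qquad d=\ell+1,\qquad\varepsilon=2^{-n},\qquad\eta=\frac1{(K+1)\ell},\qquad\rho=\eta^2\Big(1-\frac1\ell\Big)^{\ell-1}.
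$$

Then $d\le2\Gamma n$ and $1/\rho\le12(\Gamma n)^2$. For $C_0\ge54$ we have $(\Gamma n)^{27}\varepsilon\le n^{27}2^{-n/2}$, and $n\ge C_0$. Hence

$$
(\Gamma n)^{27}\varepsilon\to0\quad\text{as }C_0\to\infty,\ \text{uniformly in }\Gamma. \tag{16}
$$

In particular we may assume $d^2\varepsilon\le1/2$. The bounds (2) hold under every $\mu_z$ and every $\nu_s$.

Draw the values of $H$ independently. Each element of $\mathcal S\cup\{\star\}$ has probability $\eta$, and $\circ$ has probability $1-1/\ell$. If the $d$ pairs $(u^{[j]},v^{[j]})$ are distinct, then $(u,(v,s'))$ belongs to $G$ with probability exactly $\rho$.

**Degrees.** Fix $z$ and $(v,s')$, and let $D$ be the $\mu_z$-mass of the neighbours of $(v,s')$. By (2), the words $u$ with two equal windows have mass at most $d^2\varepsilon/2\le1/4$. So $\mathbb ED\ge3\rho/4$. Changing one value $H(u',v')$ changes $D$ by at most

$$
c(u',v')=\sum_{j=0}^{\ell}\mu_z(u^{[j]}=u')\,\mathbb 1\{v^{[j]}=v'\}.
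$$

These numbers sum to $d$ and each is at most $d\varepsilon$, so $\sum c^2\le d^2\varepsilon$. The bounded differences inequality [18] states that $\Pr(D\le\mathbb ED-x)\le\exp(-2x^2/\sum c^2)$ for $x>0$. It gives

$$
\Pr(D<\rho/2)\le\exp\big(-\rho^2/(8d^2\varepsilon)\big).
$$

The same argument applies to fixed $s$ and $u$, using (2) under $\nu_s$. So property (a) fails with probability at most

$$
2K|\mathcal Z|\,(r|\mathcal Z|)^{2\ell}\exp\big(-\rho^2/(8d^2\varepsilon)\big). \tag{17}
$$

**Rectangles.** Fix $z$ and $s$, and put $\phi=\mathbb 1_G-\rho$. Let $u,\tilde u$ have law $\mu_z$ and let $w=(v,s')$, $\tilde w=(\tilde v,\tilde s')$ have law $\nu_s$, all four being independent. For fixed $H$, define

$$
B_{z,s}=\mathbb E_{u,\tilde u}\Big[\big(\mathbb E_w\,\phi(u,w)\phi(\tilde u,w)\big)^2\Big]=\mathbb E_{u,\tilde u,w,\tilde w}\big[\phi(u,w)\phi(\tilde u,w)\phi(u,\tilde w)\phi(\tilde u,\tilde w)\big].
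$$

Two applications of the Cauchy–Schwarz inequality give

$$
\big|\mathbb E_{u,w}\,\phi(u,w)\mathbb 1_{\mathcal A}(u)\mathbb 1_{\mathcal B}(w)\big|^2\le\mathbb E_{u,\tilde u}\big|\mathbb E_w\,\phi(u,w)\phi(\tilde u,w)\big|\le B_{z,s}^{1/2}.
$$

So property (b) holds if $B_{z,s}\le\rho^{12}/256$ for all $z$ and $s$.

Call $(u,\tilde u,w,\tilde w)$ *good* if the windows $u^{[j]}$ are distinct, none of them is a window of $\tilde u$, and $v^{[j]}\ne\tilde v^{[j]}$ for every $j$. By (2), a quadruple fails to be good with probability at most $(d(d-1)/2+d^2+d)\varepsilon\le2d^2\varepsilon$.

For a good quadruple, $\phi(u,w)$ depends on $d$ distinct values of $H$, none of which enters the other three factors. As a function of $H$, it is therefore centred and independent of those factors. Since $|\phi|\le1$, averaging over $H$ gives $\mathbb EB_{z,s}\le2d^2\varepsilon$. By Markov's inequality, property (b) fails with probability at most

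$$
512\,K|\mathcal Z|\,d^2\varepsilon\,\rho^{-12}. \tag{18}
$$

**Conclusion.** The quantity (18) is at most an absolute constant times $(\Gamma n)^{27}\varepsilon$. In (17), the logarithm of the prefactor is $O(\Gamma n)$, while $\rho^2/(8d^2\varepsilon)$ is at least an absolute constant times $1/((\Gamma n)^6\varepsilon)$. By (16), both (17) and (18) are less than $1/2$ when $C_0$ is large enough. Some $H$ therefore satisfies (a) and (b). □

## Appendix B. Proof of Lemma 3.6

Write $\mathcal Y=\{1,\dots,r\}$. Choose distinct elements $u_0$ and $u_i,u'_i$ ($1\le i<k_0$) of $\mathcal U$, and a basis $(f_i)_{1\le i<k_0}$ of $\mathcal V$ with $\|f_i\|\le\alpha/2$. Put $\xi'(u_i,1)=f_i$, put $\xi'(u_i',y)=f_i$ for $y\neq1$, and let all other values of $\xi'$ be zero. Then

$$
\xi(u,y)=\xi'(u,y)-\sum_{\tilde u}\mu(\tilde u)\,\xi'(\tilde u,y)
$$

is centred under $\mu$ and has norm at most $\alpha$.

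Given $v_y=\sum_iv_{y,i}f_i$, define

$$
\psi(u_i,1)=v_{1,i},\qquad\psi(u_i,2)=-v_{1,i},\qquad\psi(u'_i,y)=v_{y,i}\ \ (y\ne1),\qquad\psi(u_i',1)=-\sum_{y\ne1}v_{y,i}.
$$

Set the remaining entries with $u\neq u_0$ to zero, and put $\psi(u_0,y)=-\sum_{u\ne u_0}\psi(u,y)$. All row and column sums of $\psi$ vanish. Consequently

$$
\sum_u\psi(u,y)\,\xi(u,y)=\sum_u\psi(u,y)\,\xi'(u,y)=v_y ,
$$

as required. □
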